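# Master Equations for Mean Field Games of Controls: Weak Solutions Satisfy the Equation Pointwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the master equation of a mean field game of controls with constant, possibly vanishing, idiosyncratic and common noise. The Lagrangian is uniformly convex in the control. The gradients of the costs and the fixed-point map are Lipschitz, with $W_1$ as the distance between measures. Such data need not be differentiable in the measure, and the equation has been interpreted in several weak senses. We prove that, before the terminal time, the spatial gradient of every weak solution is twice continuously differentiable in the directions of the noise. It satisfies the vectorial master equation at every point, once the operator is written as a derivative along the flow plus a Laplacian along the noise. This property characterizes vectorial weak solutions, and no monotonicity is used. The same holds for the value function if the costs are $\gamma$-Hölder in the measure with $\gamma>2/3$. A displacement monotone example in dimension three, with common noise only, shows that this fails at $\gamma=2/3$. For non-degenerate idiosyncratic noise and $\gamma=1$, we also prove Lions differentiability outside a Haar null set. At the remaining points the equation holds term by term, with the trace of $\partial_{\mu\mu}V$ defined through translations.

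**MSC codes.** 35Q89, 49N80, 35B65, 35K65, 60H30.

## 1 Introduction

### 1.1 Background

Mean field games go back to Lasry and Lions [17] and to Huang, Malhamé and Caines [14]. In a mean field game of controls (MFGC), the running cost depends on the joint law $\rho$ of the state and the control. The value function formally solves the master equation

$$
\begin{gathered}
\partial_tV+\frac{\widehat\sigma^2}{2}\operatorname{tr}\partial_{xx}V+H(x,\partial_xV,\rho)+\mathcal MV=0,\qquad V(T,\cdot)=G,\\
\mathcal MV=\bar{\tilde{\mathbb E}}\Big[\operatorname{tr}\Big(\frac{\widehat\sigma^2}{2}\partial_{\tilde x\mu}V+\sigma_0^2\partial_{x\mu}V+\frac{\sigma_0^2}{2}\partial_{\mu\mu}V\Big)+\partial_\mu V\cdot\partial_pH\big(\tilde\xi,\partial_xV(t,\tilde\xi,\mu),\rho\big)\Big],\\
\rho=\big(id,\partial_pH(\cdot,\partial_xV(t,\cdot,\mu),\rho)\big)\#\mu .
\end{gathered}\tag{1.1}
$$

The constants $\sigma,\sigma_0\ge0$ are the idiosyncratic and common volatilities, and $\widehat\sigma^2=\sigma^2+\sigma_0^2$. The Lions derivatives are evaluated at independent variables $\tilde\xi,\bar\xi$ with law $\mu$.

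Global classical solutions with common noise were constructed in [5] under Lasry–Lions monotonicity and in [13] under displacement monotonicity. For MFGC they were constructed in [15, 19]. These works differentiate the data in the measure variable.

### 1.2 Motivations

If the data are only Lipschitz in the measure, classical solutions may fail to exist [22, Example 10.1]. This has led to the good, weak and viscosity solutions of [22], the Lipschitz solutions of [3], and the monotone solutions of [2, 6, 21]. Li, Liu, Mou and Wu [18] carried these notions over to MFGC, compared them, and proved global well-posedness under either type of monotonicity.

Each of these notions replaces the equation by something else: an approximation, an integral identity, a representation formula, or inequalities for test functions. We ask whether the function they define satisfies the differential equation at any given point.

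The difficulty comes from the common noise. It requires second derivatives in the measure, while it acts in only $d$ directions of an infinite-dimensional space. Moreover, the drift is merely Lipschitz, so no bracket condition is available. To our knowledge, no second-order differentiability in the measure was known for such data.

### 1.3 Our contributions

#### 1.3.1 Pointwise solutions

Put $U=\partial_xV$ and $b=\partial_pH(x,U,\rho)$, and let $\tau_y\mu$ be the translate of $\mu$ by $y$. For $\xi$ with law $\mu$ and an independent Brownian motion $\tilde B$, define

$$
\begin{aligned}
\mathcal Y_bu&=\lim_{h\downarrow0}\frac1h\Big[u\Big(t+h,\ x+hb(t,x,\mu),\ \mathcal L\big(\xi+hb(t,\xi,\mu)+\sigma\tilde B_h\big)\Big)-u(t,x,\mu)\Big],\\
\Delta_zu&=\sum_{j=1}^{2d}\frac{\partial^2}{\partial z_j^2}\Big|_{z=0}u\big(t,\ x+\sigma z^1+\sigma_0z^0,\ \tau_{\sigma_0z^0}\mu\big),\qquad z=(z^1,z^0)\in\mathbb R^{2d}.
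\end{aligned}
$$

For smooth $V$, equation (1.1) and its gradient in $x$ are

$$
\mathcal Y_bV+\tfrac12\Delta_zV+L(x,b,\rho)=0,\qquad \mathcal Y_bU+\tfrac12\Delta_zU+\partial_xH(x,U,\rho)=0. \tag{1.2}
$$

Our main result is Theorem 4.1. Under the Lipschitz and convexity conditions of Assumption 2.1, the gradient $U$ of a weak solution is $C^{2,\alpha}$ in $z$ for every $\alpha<1$. It satisfies the second equation in (1.2) at every point with $t<T$, including singular measures. If the costs are $\gamma$-Hölder in the measure with $\gamma>2/3$, then $V$ satisfies the first equation at every such point.

Conversely, pointwise solutions in the corresponding classes are weak solutions. The notions unified in [18] therefore have a local, differential characterization.

#### 1.3.2 A partial Schauder estimate

A displacement of size $r$ along the noise, maintained for a time $r^2$, changes the rest of the state by $O(r^3)$. A solution that is $\gamma$-Hölder in the measure is thus within $O(r^{3\gamma})$ of a solution of the heat equation in $z$. When $3\gamma>2$, summing over scales gives two derivatives.

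The ratio $1:3$ is familiar from Schauder theory for Kolmogorov operators [8, 20], which assumes finite dimension and a Hörmander condition. We assume neither, and obtain derivatives only along the noise. We borrow the comparison across dyadic scales from [4, 23] and the freezing along a deterministic flow from [8, 16].

For Lipschitz equations in Hilbert spaces, a measurable generalized gradient along the noise was constructed in [12]. In our setting that gradient is a continuously differentiable function of $z$. The Laplacian along translations of measures was studied in [9]. When $\sigma_0=0$, the pointwise equation reduces to standard parabolic regularity along the equilibrium flow.

#### 1.3.3 Comparison with classical solutions

Suppose $\sigma>0$ and $\gamma=1$. Theorem 5.3 shows that $\partial_tV$, $\partial_\mu V$, $\partial_{\tilde x\mu}V$ and $\partial_{x\mu}V$ exist outside a Haar null set. For $\sigma_0=0$, equation (1.1) then holds there as written. For $\sigma_0>0$, only the trace of $\partial_{\mu\mu}V$ needs to be reinterpreted. Earlier Rademacher theorems on spaces of measures [7, 11] give directional derivatives, and [7] applies them to potential games. We obtain Fréchet derivatives and need no potential structure.

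Example 5.4 shows that neither the exceptional set nor the reinterpretation can be removed. Theorem 5.5 shows that the threshold $2/3$ and the order $3\gamma$ are optimal for $V$, already for $d=3$, $\sigma=0$ and displacement monotone data.

### Organization

Section 2 fixes the assumptions and the two notions of solution. Section 3 treats the linear equation, and Section 4 proves the equivalence. Section 5 contains the almost everywhere result and the counterexamples.

## 2 Preliminaries

### 2.1 Probability spaces and function spaces

Let $\mathbf B=(B,B^0)$ be a $2d$-dimensional Brownian motion, with expectation $\mathbb E$. A second probability space, with expectation $\tilde{\mathbb E}$, carries a $d$-dimensional Brownian motion $\tilde B$ and an independent, separable, atomless $\sigma$-field. We write $\mathbb L^2$ for the square-integrable $\mathbb R^d$-valued variables measurable for this $\sigma$-field, and $\mathcal L$ for laws on the second space.

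Measures have finite second moment and are compared in $W_1$. Set $M_1(\mu)=\int|y|\,\mu(dy)$, $\mathcal X=\mathbb R^d\times\mathcal P_2(\mathbb R^d)$ and $\Theta=[0,T]\times\mathcal X$. For $q=(x,\mu)$ and $q'=(x',\mu')$, put

$$
\mathsf d(q,q')=|x-x'|+W_1(\mu,\mu'),\qquad\langle q\rangle=1+|x|+M_1(\mu).
$$

For $0<\gamma\le1$ and $k\ge0$, let $\Lambda^{\gamma,k}$ consist of the continuous functions on $\Theta$ with

$$
|u(t,q)-u(t,q')|\le C\big(\langle q\rangle+\langle q'\rangle\big)^k\,\mathsf d(q,q')^\gamma. \tag{2.1}
$$

Write $\Lambda^\gamma=\bigcup_k\Lambda^{\gamma,k}$ and $C^0_{Lip}=\Lambda^{1,0}$. Note that $\Lambda^1\subset\Lambda^\gamma$. Finally, $\mathcal U$ is the set of $\mathbb R^d$-valued $u\in C^0_{Lip}$ with

$$
|u(t,q)-u(s,q)|\le C\langle q\rangle|t-s|^{1/2}. \tag{2.2}
$$

### 2.2 Main assumptions and weak solutions

The data are continuous functions $G(x,\mu)$ and $L(x,a,\rho)$. The Hamiltonian is $H(x,p,\rho)=\inf_a\{p\cdot a+L(x,a,\rho)\}$.

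**Assumption 2.1.** (i) The gradients $\partial_xG,\partial_xL,\partial_aL$ exist and are globally Lipschitz, and $L$ is uniformly convex in $a$.

(ii) For each $\nu=\mathcal L(X,Y)\in\mathcal P_2(\mathbb R^{2d})$, the map $\rho\mapsto\mathcal L(X,\partial_pH(X,Y,\rho))$ has a unique fixed point $\Phi(\nu)$. The map $\Phi$ is $W_1$-Lipschitz.

These are among the standing conditions of [18]. Statements about $V$, as opposed to $\partial_xV$, also need some regularity of the costs themselves.

**Assumption 2.2 (with exponent $\gamma$).** The functions $G(0,\cdot)$ and $L(0,0,\cdot)$ are $\gamma$-Hölder for $W_1$, with a constant growing at most polynomially in the first moments.

By Assumption 2.1, $\partial_pH$ is the minimizer in the definition of $H$, and $\partial_xH=\partial_xL(x,\partial_pH,\rho)$. Both are Lipschitz. For an $\mathbb R^d$-valued $U\in C^0_{Lip}$, define

$$
\begin{gathered}
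\rho^U(t,\mu)=\Phi\big((id,U(t,\cdot,\mu))\#\mu\big),\qquad b^U=\partial_pH(x,U,\rho^U),\\
f^U=\partial_xH(x,U,\rho^U),\qquad \ell^U=L(x,b^U,\rho^U).
\end{gathered}
$$

Then $b^U,f^U\in C^0_{Lip}$, and $b^U\in\mathcal U$ whenever $U\in\mathcal U$. Under Assumption 2.2 we also have $G,\ell^U\in\Lambda^\gamma$. Indeed, $G(x,\mu)-G(0,\mu)$ and $L(x,a,\rho)-L(0,0,\rho)$ are integrals of Lipschitz gradients.

Fix a drift $b\in C^0_{Lip}$, a point $(t,q)$, and a continuous path $\omega=(\omega^1,\omega^0):[t,T]\to\mathbb R^{2d}$ with $\omega_t=0$. With $\mathcal L(\xi)=\mu$, consider

$$
\begin{aligned}
\xi_s&=\xi+\int_t^sb(r,\xi_r,\mu_r)\,dr+\sigma(\tilde B_s-\tilde B_t)+\sigma_0\omega^0_s,\qquad\mu_s=\mathcal L(\xi_s),\\
x_s&=x+\int_t^sb(r,x_r,\mu_r)\,dr+\sigma\omega^1_s+\sigma_0\omega^0_s .
\end{aligned}\tag{2.3}
$$

This system has a unique solution, and the solutions have the flow property. Write

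$$
Q^{t,q}_s[\omega]=(x_s,\mu_s),\qquad\Gamma_{t,s}q=Q_s^{t,q}[0],\qquad Q^{t,q}_s=Q^{t,q}_s[\mathbf B-\mathbf B_t].
$$

The process $Q$ records one player and the conditional law of the population. Set

$$
\Psi_b[g,f](t,q)=\mathbb E\Big[g(Q^{t,q}_T)+\int_t^Tf(s,Q^{t,q}_s)\,ds\Big].
$$

**Definition 2.3.** (i) A function $U\in C^0_{Lip}$, curl-free in $x$, is a *vectorial weak solution* if $U=\Psi_{b^U}[\partial_xG,f^U]$.

(ii) A continuous function $V$ is a *weak solution* if $U=\partial_xV$ is a vectorial weak solution and $V=\Psi_{b^U}[G,\ell^U]$.

Part (i) is the Lipschitz solution of [3]. By [18, Proposition 5.3], it is equivalent under Assumption 2.1 to the formulation by integration by parts in [18, Definition 4.1]. We use only the representation formulas.

### 2.3 Derivatives along the flow and along the noise

The noise acts on $\mathcal X$ through the group of shifts

$$
S_z(x,\mu)=(x+\sigma z^1+\sigma_0z^0,\ \tau_{\sigma_0z^0}\mu),\qquad z\in\mathbb R^{2d}.
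$$

Let $D^j_zu(t,q)$ be the $j$-th derivative of $z\mapsto u(t,S_zq)$ at $0$, so that $\Delta_z=\operatorname{tr}D_z^2$. The Euler step of the flow is

$$
\mathcal E_{t,h}q=\big(x+hb(t,q),\ \mathcal L(\xi+hb(t,\xi,\mu)+\sigma\tilde B_h)\big).
$$

Thus $\mathcal Y_bu(t,q)$ is the right derivative of $h\mapsto u(t+h,\mathcal E_{t,h}q)$ at $0$. For smooth $u$ with bounded derivatives, the chain rule gives

$$
\begin{aligned}
\mathcal Y_bu&=\partial_tu+b\cdot\partial_xu+\tilde{\mathbb E}\Big[b(t,\tilde\xi,\mu)\cdot\partial_\mu u+\frac{\sigma^2}2\operatorname{tr}\partial_{\tilde x\mu}u\Big],\\
\Delta_zu&=\widehat\sigma^2\operatorname{tr}\partial_{xx}u+\sigma_0^2\operatorname{tr}\bar{\tilde{\mathbb E}}\big[2\partial_{x\mu}u+\partial_{\tilde x\mu}u+\partial_{\mu\mu}u\big].
\end{aligned}\tag{2.4}
$$

Since $H=U\cdot b^U+\ell^U$, this turns (1.1) into (1.2). We write $u\in C^{1,2}_b$ if $\mathcal Y_bu$, $D_zu$ and $D_z^2u$ exist and are continuous on $[0,T)\times\mathcal X$.

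**Definition 2.4.** (i) A function $U\in\mathcal U$, curl-free in $x$, is a *vectorial pointwise solution* if $U(T,\cdot)=\partial_xG$, $U\in C^{1,2}_{b^U}$, and

$$
\mathcal Y_{b^U}U+\tfrac12\Delta_zU+f^U=0\quad\text{on }[0,T)\times\mathcal X .
$$

(ii) A function $V$ with $U=\partial_xV\in\mathcal U$ is a *pointwise solution* if $V(T,\cdot)=G$, $V\in C^{1,2}_{b^U}$, and

$$
\mathcal Y_{b^U}V+\tfrac12\Delta_zV+\ell^U=0\quad\text{on }[0,T)\times\mathcal X .
$$

## 3 Regularity for the linear equation

In this section $b\in C^0_{Lip}$ is fixed. We write $\|\omega\|$ for the supremum of $|\omega|$ over the time interval under consideration.

**Lemma 3.1.** *For $t\le s\le T$, $q,q'\in\mathcal X$ and $z\in\mathbb R^{2d}$,*

$$
\mathsf d\big(Q_s^{t,q}[\omega],Q_s^{t,q'}[\omega]\big)\le C\,\mathsf d(q,q'), \tag{3.1}
$$

$$
\mathsf d\big(Q_s^{t,S_zq}[\omega],\,S_{z+\omega_s}\Gamma_{t,s}q\big)\le C(s-t)\big(|z|+\|\omega\|\big), \tag{3.2}
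$$

$$
\mathsf d\big(Q_s^{t,q}[\omega],q\big)\le C\big(\langle q\rangle(s-t)+\sigma\sqrt{s-t}+\|\omega\|\big). \tag{3.3}
$$

*The constants in (3.1) and (3.2) depend on $b$ only through its Lipschitz constant. If $b\in\mathcal U$, then also*

$$
\mathsf d(\Gamma_{t,t+h}q,\mathcal E_{t,h}q)\le C\langle q\rangle h^{3/2}. \tag{3.4}
$$

*Proof.* For (3.1), couple the initial laws optimally, use the same $\tilde B$, and apply Gronwall's inequality to $|x_s-x_s'|+\tilde{\mathbb E}|\xi_s-\xi_s'|$.

For (3.2), let $(x_s,\xi_s)$ solve (2.3) from $S_zq$, with initial variable $\xi+\sigma_0z^0$ and path $\omega$. Let $(\bar x_s,\bar\xi_s)$ solve it from $q$, with initial variable $\xi$ and path $0$. Put

$$
e_s=\big|x_s-\bar x_s-\sigma(z^1+\omega^1_s)-\sigma_0(z^0+\omega^0_s)\big|+\tilde{\mathbb E}\big|\xi_s-\bar\xi_s-\sigma_0(z^0+\omega_s^0)\big| .
$$

Only the drifts contribute to $e_s$, so $e_s\le C\int_t^s(e_r+|z|+\|\omega\|)\,dr$. This gives (3.2).

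The linear growth of $b$ and Gronwall's inequality bound $|x_s-x|+\tilde{\mathbb E}|\xi_s-\xi|$ by the right side of (3.3). If $b\in\mathcal U$ and $\omega=0$, this bound and (2.2) give

$$
|b(r,x_r,\mu_r)-b(t,q)|+\tilde{\mathbb E}|b(r,\xi_r,\mu_r)-b(t,\xi,\mu)|\le C\langle q\rangle\sqrt{r-t}.
$$

Integrating over $r$ proves (3.4). ∎

By (3.3), $\sup_s\langle Q_s^{t,q}\rangle$ has moments of all orders. By (3.4), if $b\in\mathcal U$ and $u\in\Lambda^\gamma$ with $\gamma>2/3$, we may replace $\mathcal E_{t,h}$ by $\Gamma_{t,t+h}$ in the definition of $\mathcal Y_bu$. The error is $O(h^{3\gamma/2})=o(h)$.

**Proposition 3.2.** *Let $f,g\in\Lambda^{\gamma,k}$, with $g$ independent of time, and let $u=\Psi_b[g,f]$.*

*(i) We have $u\in\Lambda^{\gamma,k}$. If $\gamma=1$ and $k=0$, then $u$ satisfies (2.2).*

*(ii) Let $\gamma>2/3$, $0<\alpha<1$ and $\alpha\le3\gamma-2$. Then $D_zu$ and $D_z^2u$ exist and are continuous on $[0,T)\times\mathcal X$. With $R=\sqrt{T-t}$,*

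$$
R|D_zu(t,q)|+R^2|D_z^2u(t,q)|+R^{2+\alpha}\sup_{0<|z|\le1}\frac{|D_z^2u(t,S_zq)-D_z^2u(t,q)|}{|z|^\alpha}\le C\langle q\rangle^kR^\gamma. \tag{3.5}
$$

*If $k=0$, the constant depends on $b,f,g$ only through their constants in (2.1), and on $T$ only through an upper bound.*

*(iii) If $\gamma>2/3$ and $b\in\mathcal U$, then $u\in C_b^{1,2}$ and $\mathcal Y_bu+\frac12\Delta_zu+f=0$ on $[0,T)\times\mathcal X$.*

*Proof.* Estimates (3.1) and (3.3) give (2.1) for $u$. The flow property gives

$$
u(t,q)=\mathbb E\Big[u(s,Q_s^{t,q})+\int_t^sf(r,Q_r^{t,q})\,dr\Big],\qquad t\le s\le T. \tag{3.6}
$$

Together with (3.3), this yields $|u(t,q)-u(s,q)|\le C\langle q\rangle^{k+1}|t-s|^{\gamma/2}$. This proves (i).

For the remaining claims fix $(t,q)$ with $t<T$. The letter $K$ denotes quantities of the form $C\langle q\rangle^k$.

**Step 1. An approximate mean value property.** For $0\le h\le R^2$ and $z\in\mathbb R^{2d}$, set

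$$
w(h,z)=u(t+h,S_z\Gamma_{t,t+h}q)+\int_t^{t+h}f(s,\Gamma_{t,s}q)\,ds .
$$

We claim that, for $0\le h\le h'\le r^2\le R^2$,

$$
\big|w(h,z)-\mathbb E\,w(h',z+\mathbf B_{h'-h})\big|\le Kr^{3\gamma}\big(1+|z|/r\big)^{k+1}. \tag{3.7}
$$

Start $Q$ at time $t+h$ from $S_z\Gamma_{t,t+h}q$. Put $\omega=\mathbf B-\mathbf B_{t+h}$ on $[t+h,t+h']$ and $N=|z|+\|\omega\|$. By (3.6), the difference in (3.7) equals

$$
\mathbb E\Big[u(t+h',Q_{t+h'})-u(t+h',S_{z+\omega_{t+h'}}\Gamma_{t,t+h'}q)+\int_{t+h}^{t+h'}\big(f(s,Q_s)-f(s,\Gamma_{t,s}q)\big)ds\Big].
$$

By (3.2), the two arguments of $u$ are within $Cr^2N$ of each other, and the two arguments of $f$ are within $CN$. All these points have weight at most $C\langle q\rangle(1+N)$. The difference is therefore bounded by

$$
K\,\mathbb E\big[(1+N)^k\big((r^2N)^\gamma+r^2N^\gamma\big)\big].
$$

Since $r^2\le Cr^{2\gamma}$ and $\|\omega\|/r$ has bounded moments, (3.7) follows. For $k=0$, only (3.1) and (3.2) have been used.

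**Step 2. Summation over scales.** Let $r_n=2^{-n}R$ and $\mathcal C_n=\{0\le h\le r_n^2,\ |z|\le r_n\}$. Define

$$
w_n(h,z)=\mathbb E\,w(r_n^2,z+\mathbf B_{r_n^2-h})\quad(h\le r_n^2),\qquad v_n=w_{n+1}-w_n\quad(h\le r_{n+1}^2).
$$

Before their final times these functions are smooth and are annihilated by $\partial_h+\frac12\Delta$. By (3.7),

$$
|v_n(r_{n+1}^2,z)|\le Kr_n^{3\gamma}(1+|z|/r_n)^{k+1}.
$$

By (2.1), $|w(R^2,z)-w(R^2,0)|\le KR^\gamma(1+|z|/R)^{k+1}$. Differentiating the Gaussian kernel gives, for $2i+j\le4$,

$$
\begin{aligned}
|\partial_h^i\partial_z^jv_n|&\le Kr_n^{3\gamma-2i-j}&&\text{on }\mathcal C_{n+2},\\
|\partial_h^i\partial_z^jw_0|&\le KR^{\gamma-2i-j}&&\text{on }\mathcal C_1,\quad\text{if }2i+j\ge1 .
\end{aligned}\tag{3.8}
$$

Let $P[v]$ be the Taylor polynomial of $v$ at $(0,0)$, of degree two when $h$ is counted twice. Since $3\gamma>2$, the series

$$
P=P[w_0]+\sum_{n\ge0}P[v_n]=c+ah+p\cdot z+\tfrac12Az\cdot z
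$$

converges coefficientwise. By (3.7), $c=w(0,0)$. By (3.8) and the heat equation,

$$
|p|\le KR^{\gamma-1},\qquad|A|\le KR^{\gamma-2},\qquad a+\tfrac12\operatorname{tr}A=0.
$$

For $m\ge0$ and $(h,z)\in\mathcal C_{m+1}\setminus\mathcal C_{m+2}$, write

$$
w-P=(w-w_m)+(w_0-P[w_0])+\sum_{n<m}(v_n-P[v_n])-\sum_{n\ge m}P[v_n].
$$

By (3.7), (3.8) and Taylor's formula, the four terms are bounded respectively by

$$
Kr_m^{3\gamma},\qquad KR^{\gamma-3}r_m^3,\qquad K\sum_{n<m}r_n^{3\gamma-3}r_m^3,\qquad K\sum_{n\ge m}r_n^{3\gamma-2}r_m^2 .
$$

Using $r_n^{3\gamma}\le Cr_n^{2+\alpha}$ and $0<\alpha<1$, we sum the geometric series and obtain

$$
|w(h,z)-P(h,z)|\le KR^{\gamma-2-\alpha}\big(\sqrt h+|z|\big)^{2+\alpha}\quad\text{on }\mathcal C_1. \tag{3.9}
$$

**Step 3. Derivatives.** Let $\phi(z)=u(t,S_zq)$ and $M=KR^{\gamma-2-\alpha}$. Apply (3.9) with $h=0$ at the base point $S_{z_0}q$, where $|z_0|\le1$. It gives a quadratic polynomial $P_{z_0}$ with

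$$
|\phi(z)-P_{z_0}(z)|\le M|z-z_0|^{2+\alpha}\qquad\text{for }|z-z_0|\le R/2.
$$

If $r=|z_0-z_1|\le R/4$, then $|P_{z_0}-P_{z_1}|\le CMr^{2+\alpha}$ on the ball of radius $r$ about $z_1$. By equivalence of norms on quadratic polynomials, their derivatives of order $j\le2$ at $z_1$ differ by at most $CMr^{2+\alpha-j}$. Thus $\phi$ is $C^2$, with Taylor polynomials $P_{z_0}$, and its Hessian satisfies the Hölder bound in (3.5) at distances up to $R/4$. At larger distances that bound follows from the bound on $A$.

By (3.9), $D_zu$ and $D_z^2u$ are locally uniform limits of difference quotients of the continuous function $u$. Hence they are continuous, and (ii) is proved.

Finally, (3.9) with $z=0$ shows that $h\mapsto u(t+h,\Gamma_{t,t+h}q)$ has right derivative

$$
a-f(t,q)=-\tfrac12\Delta_zu(t,q)-f(t,q)
$$

at $0$. Together with (3.4), this proves (iii). ∎

For the converse we need an Itô formula. Its proof separates the flow from the noise, as in functional Itô calculus [10].

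**Proposition 3.3.** *Let $b\in\mathcal U$ and $u\in\Lambda^\gamma\cap C_b^{1,2}$ with $\gamma>2/3$. For $t\le s<T$ and $Q=Q^{t,q}$,*

$$
u(s,Q_s)=u(t,q)+\int_t^s\big(\mathcal Y_bu+\tfrac12\Delta_zu\big)(r,Q_r)\,dr+\int_t^sD_zu(r,Q_r)\cdot d\mathbf B_r .
$$

*Proof.* Along any trajectory of $\Gamma$, the function $u$ is continuous and has the continuous right derivative $\mathcal Y_bu$. It is therefore $C^1$ along that trajectory.

Take a uniform partition $(t_i)$ of $[t,s]$ with mesh $h$. Put $\bar Q_i=\Gamma_{t_i,t_{i+1}}Q_{t_i}$ and $\delta_i=\mathbf B_{t_{i+1}}-\mathbf B_{t_i}$. By (3.2) with $z=0$,

$$
\sum_i\mathbb E\big|u(t_{i+1},Q_{t_{i+1}})-u(t_{i+1},S_{\delta_i}\bar Q_i)\big|\le Ch^{3\gamma/2-1}\longrightarrow0 .
$$

Taylor's formula in $z$ gives

$$
\begin{aligned}
u(t_{i+1},S_{\delta_i}\bar Q_i)-u(t_i,Q_{t_i})={}&\int_{t_i}^{t_{i+1}}\mathcal Y_bu(r,\Gamma_{t_i,r}Q_{t_i})\,dr+D_zu(t_{i+1},\bar Q_i)\cdot\delta_i\\
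&+\int_0^1(1-\theta)\,D_z^2u(t_{i+1},S_{\theta\delta_i}\bar Q_i)\,\delta_i\cdot\delta_i\,d\theta .
\end{aligned}
$$

The path $\{(r,Q_r):t\le r\le s\}$ is almost surely compact. By (3.3), the evaluation points above approach the corresponding points of this path uniformly. The three integrands therefore converge uniformly, almost surely. Since $\bar Q_i$ is known at time $t_i$, the three sums converge in probability to the asserted integrals. ∎

## 4 Pointwise solutions

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\sigma,\sigma_0\ge0$.*

*(i) A function $U$ is a vectorial weak solution if and only if it is a vectorial pointwise solution. In that case, for every $\alpha\in(0,1)$, $t<T$, $q\in\mathcal X$ and $z\in\mathbb R^{2d}$,*

$$
|D_zU|\le C,\qquad|D_z^2U|\le\frac C{\sqrt{T-t}},\qquad|D_z^2U(t,S_zq)-D_z^2U(t,q)|\le\frac{C_\alpha|z|^\alpha}{(T-t)^{(1+\alpha)/2}} .
$$

*(ii) Let Assumption 2.2 also hold, with $\gamma>2/3$. Then $V$ is a weak solution if and only if it is a pointwise solution belonging to $\Lambda^\gamma$. In that case $V$ satisfies (3.5) for some $k$ and every $\alpha\in(0,1)$ with $\alpha\le3\gamma-2$.*

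*Proof.* (i) Let $U$ be a vectorial weak solution. Apply Proposition 3.2 with $g=\partial_xG$, $f=f^U$, $\gamma=1$ and $k=0$. Its first part gives $U\in\mathcal U$, hence $b^U\in\mathcal U$. Its other parts give the equation and the estimates.

Conversely, let $U$ be a vectorial pointwise solution. By Proposition 3.3,

$$
U(s,Q_s)+\int_t^sf^U(r,Q_r)\,dr
$$

is a local martingale on $[t,T)$. It is dominated by $C\sup_s\langle Q_s\rangle$, so it is a martingale. Taking expectations and letting $s\uparrow T$ gives $U=\Psi_{b^U}[\partial_xG,f^U]$.

(ii) If $V$ is a weak solution, then $U=\partial_xV\in\mathcal U$ by (i). Proposition 3.2 applies with $g=G$ and $f=\ell^U$, and gives all the assertions.

Conversely, let $V\in\Lambda^\gamma$ be a pointwise solution, and write $b=b^U$, $\rho=\rho^U$. For $y\in\mathbb R^d$, put $V^y(t,x,\mu)=V(t,x+y,\mu)$. This shift commutes with $S_z$. Since $\partial_xV=U$ is continuous,

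$$
\mathcal Y_bV^y(t,x,\mu)=\mathcal Y_bV(t,x+y,\mu)+\big(b(t,x,\mu)-b(t,x+y,\mu)\big)\cdot U(t,x+y,\mu).
$$

Hence $V^y\in C^{1,2}_b$. With $p=U(t,x+y,\mu)$, the equation gives

$$
\big(\mathcal Y_bV^y+\tfrac12\Delta_zV^y\big)(t,x,\mu)=b(t,x,\mu)\cdot p-H(x+y,p,\rho)\ge-L\big(x+y,b(t,x,\mu),\rho\big),
$$

with equality at $y=0$. All these terms have polynomial growth. Writing $Q_s=(X_s,\mu_s)$ and arguing as in (i), we obtain

$$
V(t,x+y,\mu)\le\mathbb E\Big[G(X_T+y,\mu_T)+\int_t^TL\big(X_s+y,b(s,Q_s),\rho(s,\mu_s)\big)ds\Big],
$$

again with equality at $y=0$. The equality says that $V=\Psi_b[G,\ell^U]$. Both sides are differentiable in $y$, so their gradients agree at $0$. This says that $U=\Psi_b[\partial_xG,f^U]$. Being a gradient, $U$ is curl-free, and $V$ is a weak solution. ∎

**Remark 4.2.** By [18, Theorems 3.9 and 4.2], a unique weak solution exists for every $T$ under the Lasry–Lions or displacement $\lambda$-monotone hypotheses listed there. Its gradient is therefore a vectorial pointwise solution. If Assumption 2.2 also holds with $\gamma>2/3$, the master equation has exactly one pointwise solution in $\Lambda^\gamma$.

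**Remark 4.3.** The adjoint process $Y_s=U(s,Q_s)$ of the Pontryagin system satisfies

$$
dY_s=-f^U(s,Q_s)\,ds+D_zU(s,Q_s)\,d\mathbf B_s .
$$

Both martingale integrands, including the one for the common noise, are thus bounded continuous functions of $(s,X_s,\mu_s)$ for $s<T$.

## 5 Comparison with classical solutions

### 5.1 Almost everywhere Lions differentiability

In this subsection $\sigma>0$. Fix $\alpha\in(0,1)$. Let $\mathcal K$ be the set of gradient fields $v=\partial_y\phi$ on $\mathbb R^d$ for which $|v|$, $|\partial_yv|$ and the $\alpha$-Hölder seminorm of $\partial_yv$ are at most $1$. Define

$$
\mathsf d_\alpha(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\ \partial_y\phi\in\mathcal K\Big\}.
$$

**Lemma 5.1.** *Let $b\in C^0_{Lip}$, $f,g\in\Lambda^{1,k}$ and $u=\Psi_b[g,f]$. For $q=(x,\mu)$ and $q'=(x,\mu')$,*

$$
|u(t,q)-u(t,q')|\le C\big(\langle q\rangle+\langle q'\rangle\big)^k(T-t)^{-(1+\alpha)/2}\,\mathsf d_\alpha(\mu,\mu'). \tag{5.1}
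$$

*Moreover, $u$ is locally Lipschitz on $[0,T)\times\mathcal X$.*

*Proof.* Fix $\omega$, and let $(x_s,\mu_s)$ and $(x_s',\mu_s')$ solve (2.3) from $q$ and $q'$. Put $\beta(r,y)=b(r,y+\sigma_0\omega_r^0,\mu_r)$, and let $\zeta^y$ solve

$$
d\zeta_r=\beta(r,\zeta_r)\,dr+\sigma\,d\tilde B_r,\qquad\zeta_t=y.
$$

For a $1$-Lipschitz $\psi$ and $s>t$, set $\phi(y)=\tilde{\mathbb E}\psi(\zeta_s^y+\sigma_0\omega_s^0)$. Apply Proposition 3.2(ii) with horizon $s$, drift $\beta$, no common noise, $\gamma=1$ and $k=0$. It gives

$$
\partial_y\phi\in C(s-t)^{-(1+\alpha)/2}\,\mathcal K,
$$

with $C$ independent of $\omega$, $\mu$ and $\psi$.

We have $\int\psi\,d\mu_s=\int\phi\,d\mu$. The drift of $\xi_r'-\sigma_0\omega_r^0$ differs from $\beta$ by at most $CW_1(\mu_r,\mu_r')$, so

$$
\Big|\int\psi\,d\mu_s'-\int\phi\,d\mu'\Big|\le C\int_t^sW_1(\mu_r,\mu_r')\,dr .
$$

Take the supremum over $\psi$ and apply Gronwall's inequality. Since $(s-t)^{-(1+\alpha)/2}$ is integrable, this gives

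$$
W_1(\mu_s,\mu_s')\le C(s-t)^{-(1+\alpha)/2}\,\mathsf d_\alpha(\mu,\mu').
$$

The same bound follows for $|x_s-x_s'|$. Inserting both in the definition of $u$ proves (5.1).

It remains to prove Lipschitz continuity in time. By (3.9), $u(t+h,\Gamma_{t,t+h}q)-u(t,q)=O(h)$, locally uniformly. For $\omega=0$, Itô's formula gives

$$
|x_{t+h}-x|+\mathsf d_\alpha(\mu_{t+h},\mu)\le C\langle q\rangle h.
$$

By (5.1) and the Lipschitz bound in $x$, we also have $u(t+h,\Gamma_{t,t+h}q)-u(t+h,q)=O(h)$, locally uniformly. ∎

A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure gives zero mass to all its translates. Countable unions of Haar null sets are Haar null, and their complements are dense. A locally Lipschitz real function on an open subset of such a space is Gâteaux differentiable outside a Haar null set [1, Chapter 6]. The following fact is proved in Appendix A.

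**Lemma 5.2.** *The set of $\xi\in\mathbb L^2$ whose law does not have full support is Haar null.*

Let $\Delta_{\mathrm w}V$ be the Laplacian of $y\mapsto V(t,x,\tau_y\mu)$ at $0$, as in [9]. For smooth $V$ it equals $\operatorname{tr}\bar{\tilde{\mathbb E}}[\partial_{\tilde x\mu}V+\partial_{\mu\mu}V]$.

**Theorem 5.3.** *Let $\sigma>0$, let Assumption 2.1 hold, and let Assumption 2.2 hold with $\gamma=1$. Let $V$ be a weak solution. For all $(t,x,\xi)\in(0,T)\times\mathbb R^d\times\mathbb L^2$ outside a Haar null set, the following hold with $\mu=\mathcal L(\xi)$.*

*(i) The lifts of $V$ and $\partial_xV$ to $\mathbb L^2$ are Fréchet differentiable at $(t,x,\xi)$. The Lions derivatives $\partial_\mu V$ and $\partial_{x\mu}V:=\partial_\mu\partial_xV$ have unique continuous versions in $\tilde x$. These versions are bounded and $C^{1,\alpha}$ for every $\alpha<1$.*

*(ii) We have*

$$
\begin{aligned}
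&\partial_tV+\frac{\widehat\sigma^2}2\operatorname{tr}\partial_{xx}V+H(x,\partial_xV,\rho)+\frac{\sigma_0^2}2\Delta_{\mathrm w}V\\
&\qquad+\tilde{\mathbb E}\Big[\operatorname{tr}\Big(\frac{\sigma^2}2\partial_{\tilde x\mu}V+\sigma_0^2\partial_{x\mu}V\Big)+\partial_\mu V\cdot\partial_pH\big(\xi,\partial_xV(t,\xi,\mu),\rho\big)\Big]=0,
\end{aligned}
$$

*where the term $\Delta_{\mathrm w}V$ is omitted if $\sigma_0=0$.*

*Proof.* Let $u$ be $V$ or a component of $U=\partial_xV$, and write $b=b^U$. By Lemma 5.1, the lift $\hat u(t,x,\xi)=u(t,x,\mathcal L(\xi))$ is locally Lipschitz. Outside a Haar null set, all these lifts are Gâteaux differentiable and $\mu$ has full support. Fix such a point.

**Step 1. Proof of (i).** By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal K(\xi)=\{v(\xi):v\in\mathcal K\}$ is compact in $\mathbb L^2$. It is also convex and symmetric. Put $N(\eta)=\sup_{v\in\mathcal K}\tilde{\mathbb E}[v(\xi)\cdot\eta]$. Taylor's formula gives

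$$
\mathsf d_\alpha\big(\mathcal L(\xi+\varepsilon\eta),\mathcal L(\xi+\varepsilon\eta')\big)\le\varepsilon N(\eta-\eta')+C\varepsilon^2\big(\|\eta\|_2^2+\|\eta'\|_2^2\big). \tag{5.2}
$$

Let $\varepsilon_n\downarrow0$, and let $(\theta_n,\eta_n)$ be unit vectors in $\mathbb R^{1+d}\times\mathbb L^2$. Along a subsequence, $\theta_n\to\theta$ and $\eta_n\rightharpoonup\eta$. Compactness gives $N(\eta_n-\eta)\to0$. By Lemma 5.1 and (5.2), the increments of $\hat u$ along $\varepsilon_n(\theta_n,\eta_n)$ and along $\varepsilon_n(\theta,\eta)$ differ by $o(\varepsilon_n)$. The Gâteaux derivative is therefore a Fréchet derivative.

Let $\zeta\in\mathbb L^2$ be the gradient in $\xi$. By (5.1) and (5.2), $\tilde{\mathbb E}[\zeta\cdot\eta]\le CN(\eta)$ for all $\eta$. The separation theorem gives $\zeta\in C\mathcal K(\xi)$. Thus $\partial_\mu u$ has a version in $C\mathcal K$. Since $\mu$ has full support, this is its only continuous version, and in particular it does not depend on $\alpha$.

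**Step 2. Expansion of $\mathcal Y_bu$.** For $v\in\mathcal K$, set

$$
\mathcal A(v)=\int\Big[b(t,y,\mu)\cdot v(y)+\frac{\sigma^2}2\operatorname{div}v(y)\Big]\mu(dy).
$$

We claim that for every $\varepsilon>0$ there is $\eta\in\mathbb L^2$ with

$$
\sup_{v\in\mathcal K}\big|\mathcal A(v)-\tilde{\mathbb E}[v(\xi)\cdot\eta]\big|\le\varepsilon. \tag{5.3}
$$

The drift term already has this form. In the divergence term, replace $\mu$ by a nearby finitely supported measure, and then replace derivatives by difference quotients. The result is a finite linear combination of values $v(y_i)$. Finally, replace each $v(y_i)$ by the conditional expectation of $v(\xi)$ given $|\xi-y_i|<\delta$, which is defined because $\mu$ has full support. The bounds defining $\mathcal K$ make each of the three errors uniformly small. This proves (5.3).

Let $m_h$ be the measure component of $\mathcal E_{t,h}q$. Taylor's formula gives

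$$
\int\phi\,d(m_h-\mu)=h\,\mathcal A(\partial_y\phi)+O(h^{1+\alpha/2}),
$$

uniformly for $\partial_y\phi\in\mathcal K$. Hence $\mathsf d_\alpha(m_h,\mathcal L(\xi+h\eta))\le\varepsilon h+o(h)$. By (5.1) and differentiability,

$$
\mathcal Y_bu=\partial_tu+b\cdot\partial_xu+\tilde{\mathbb E}[\partial_\mu u(\xi)\cdot\eta]+O(\varepsilon).
$$

Apply (5.3) to $\partial_\mu u\in C\mathcal K$ and let $\varepsilon\downarrow0$. This proves the first identity in (2.4) at our point.

**Step 3. Proof of (ii).** If $\sigma_0=0$, then $\Delta_zV=\sigma^2\operatorname{tr}\partial_{xx}V$. If $\sigma_0>0$, the map $z\mapsto(\sigma z^1+\sigma_0z^0,\sigma_0z^0)$ is invertible. By Theorem 4.1, $F(y',y)=V(t,x+y',\tau_y\mu)$ is then $C^2$. Its mixed derivatives at $0$ are derivatives of $U$ along translations of $\mu$, so (i) identifies them with $\tilde{\mathbb E}\,\partial_{x\mu}V$. Thus

$$
\Delta_zV=\widehat\sigma^2\operatorname{tr}\partial_{xx}V+2\sigma_0^2\operatorname{tr}\tilde{\mathbb E}\,\partial_{x\mu}V+\sigma_0^2\Delta_{\mathrm w}V .
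$$

Substitute this and Step 2 into the pointwise equation. ∎

### 5.2 Optimality

Write $m(\mu)$ for the mean of $\mu$, and put $\varsigma(\mu)=\int|y_1-m_1(\mu)|\,\mu(dy)$. Both are $W_1$-Lipschitz. The first example is in the spirit of [22, Example 10.1].

**Example 5.4.** Let $d=1$, $\sigma>0$, $L=a^2/2$ and $G=\varphi(\varsigma(\mu))$, with $\varphi$ Lipschitz. Then $U=0$ and

$$
V(t,x,\mathcal L(\xi))=\varphi\big(\tilde{\mathbb E}|\xi-\tilde{\mathbb E}\xi+\sigma\tilde B_{T-t}|\big).
$$

Both $\mathcal Y_0V$ and $\Delta_zV$ vanish identically.

Take $\varphi(y)=|y-1|$ and a Gaussian $\mu$ of variance $\theta^2>0$. Then

$$
V=\Big|\sqrt{2(\theta^2+\sigma^2(T-t))/\pi}-1\Big| .
$$

Neither $\partial_tV$ nor $\partial_\mu V$ exists where this vanishes and $0<t<T$.

Now take $\varphi\in C^1$ with a bounded, nowhere differentiable derivative. For nonconstant $\xi$ and $t<T$, the map $\theta\mapsto\tilde{\mathbb E}|\theta(\xi-\tilde{\mathbb E}\xi)+\sigma\tilde B_{T-t}|$ is $C^2$, with positive derivative for $\theta>0$. Hence $\theta\mapsto V(t,x,\mathcal L(\theta\xi))$ is not twice differentiable at $1$. So the lift of $V$ fails to be twice differentiable at every non-Dirac measure.

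**Theorem 5.5.** *Let $d=3$, $T=1$, $\sigma=0$, $\sigma_0=1$ and $0<\gamma\le1$. There are displacement monotone data satisfying Assumptions 2.1 and 2.2, a weak solution $V$, and $q\in\mathcal X$ such that $\phi(z)=V(0,S_{(0,z)}q)$ has the following properties.*

*(i) If $\gamma<2/3$, then $\phi$ is not twice differentiable at $0$.*

*(ii) If $\gamma=2/3$, then $\phi$ is not $C^2$ near $0$.*

*(iii) If $2/3<\gamma<1$, then $\phi$ is not $C^{2,\alpha}$ near $0$ for any $\alpha>3\gamma-2$.*

*(iv) If $\gamma=1$, then $\phi$ is not $C^3$ near $0$.*

*Proof.* **Step 1. The game.** Let $\chi\in C_c^\infty(\mathbb R)$ be odd, with $\chi(y)=y$ on $[-1,1]$. Let $\beta:\mathbb R^3\to[0,1]$ be $1$-Lipschitz, and let $\varphi$ be bounded and $\gamma$-Hölder. With $\mu$ the state marginal of $\rho$, put

$$
\begin{gathered}
\kappa(x,\mu)=\varepsilon\,\beta(m(\mu))\,\chi(x_1-m_1(\mu)),\qquad G(x,\mu)=\tfrac12|x|^2+\varphi(\varsigma(\mu)),\\
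L(x,a,\rho)=\tfrac12|x|^2+\tfrac12|a|^2-\kappa\sin(a_1+x_1-\kappa)-\tfrac12\kappa^2 .
\end{gathered}
$$

The pair $(\partial_xL,\partial_aL)$ equals $(x,a)$ plus a bounded term with Lipschitz constant $O(\varepsilon)$. For small $\varepsilon\in(0,1)$, the function $L$ is therefore uniformly convex in $(x,a)$. The data are also displacement monotone: the lifts of $\partial_xG$ and $(\partial_xL,\partial_aL)$ are monotone maps of square-integrable variables. Since $L$ does not depend on the law of the control, $\Phi$ is explicit and Lipschitz. Thus Assumptions 2.1 and 2.2 hold.

The function $a\mapsto x\cdot a+L(x,a,\rho)$ has the critical point $a=-x+\kappa e_1$, with value $0$. Hence

$$
H(x,x,\rho)=0,\qquad\partial_pH(x,x,\rho)=-x+\kappa e_1=-\partial_xH(x,x,\rho).
$$

It follows that $U(t,x,\mu)=x$ is a vectorial pointwise solution, and so a vectorial weak solution. Here $\ell^U=-x\cdot b^U$. Itô's formula for $|X_s|^2/2$ gives the weak solution

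$$
V(t,x,\mu)=\tfrac12|x|^2+\tfrac32(1-t)+\mathbb E\,\varphi(\varsigma(\mu_1)).
$$

Take $q=(0,\frac12\delta_{e_1}+\frac12\delta_{-e_1})$. The population started from $S_{(0,z)}q$ at time $0$ has two equal atoms at $Z_s\pm y_se_1$, where

$$
dZ_s=-Z_s\,ds+dB_s^0,\quad Z_0=z,\qquad\dot y_s=(-1+\varepsilon\beta(Z_s))\,y_s,\quad y_0=1 .
$$

Thus $\varsigma(\mu_1)=\exp(-1+\varepsilon I^z)$, where $I^z=\int_0^1\beta(Z_s)\,ds\in[0,1]$. Given a $\gamma$-Hölder function $\psi$ on $[0,1]$, we can choose $\varphi$ with $\varphi(e^{-1+\varepsilon a})=\psi(a)$ on that interval. Then $\phi$ is a quadratic polynomial plus

$$
v(z)=\mathbb E\,\psi(I^z).
$$

**Step 2. One scale.** Let $c_*=10^{-4}$. For $n\ge1$ and $0\le j\le4$, put

$$
\lambda_n=2^{-n}n^{-2},\qquad r_n=c_*\lambda_n,\qquad z_{n,j}=2^{-n}e_1+j\lambda_ne_2,
$$

and define

$$
\beta(y)=\sum_{n\ge1}\big(r_n-|y-z_{n,0}|\big)_+ .
$$

The balls $O_n=B(z_{n,0},r_n)$ are disjoint, so $\beta$ is $1$-Lipschitz with values in $[0,1]$. From now on take $n\ge2$, so that $|z_{n,j}|\le1$.

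First replace $Z$ by a Brownian motion. In dimension three, the probability of hitting a ball of radius $r$ from a point at distance $D>r$ from its centre is $r/D$. From $z_{n,j}$, the probability of hitting some $O_i$ with $i\ne n$ is thus at most

$$
\sum_i2^{i+1}r_i\le4c_*.
$$

If $j\ge1$, the probability of hitting $O_n$ is at most $c_*$. So for $j\ge1$ we have $I=0$ except with probability $5c_*$.

Now start from $z_{n,0}$. If the path stays within $r_n/2$ of this point up to time $2\delta r_n^2$, then $I\ge\delta r_n^3$. The expected total time spent in $O_n$ is $r_n^2$, and $\beta\le r_n$ there. By scaling and Markov's inequality, we can fix $\delta\in(0,1/2)$, independent of $n$, such that $I\in[\delta r_n^3,r_n^3/\delta]$ except with probability $5c_*$.

For $|z|\le1$, the law of $Z$ on $[0,1]$ has the following density with respect to Brownian motion from $z$:

$$
\exp\Big(\tfrac12\big(|z|^2+3-|Z_1|^2\big)-\tfrac12\int_0^1|Z_s|^2ds\Big)\le e^2<8 .
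$$

For the actual process, each exceptional event therefore has probability at most $40c_*$.

Choose $\psi_*\in C_c^\infty((0,\infty);[0,1])$ equal to $1$ on $[\delta,1/\delta]$. Put

$$
\psi_n(a)=r_n^{3\gamma}\psi_*(a/r_n^3),\qquad v_n(z)=\mathbb E\,\psi_n(I^z),\qquad\mathcal D_nF=\sum_{j=0}^4(-1)^j\binom4jF(z_{n,j}).
$$

The estimates above give

$$
\mathcal D_nv_n\ge(1-16\cdot40c_*)\,r_n^{3\gamma}\ge\tfrac12r_n^{3\gamma}. \tag{5.4}
$$

**Step 3. Superposition.** Let $n_i=Ji$ for a large integer $J$. Since $r_{n+J}\le2^{-J}r_n$, we can arrange that the $\psi_{n_i}$ are supported in disjoint intervals and that

$$
16\sum_{l>i}r_{n_l}^{3\gamma}\le\tfrac14r_{n_i}^{3\gamma}.
$$

By (5.4), we can choose signs $\epsilon_i\in\{-1,1\}$ successively so that

$$
\Big|\mathcal D_{n_i}\sum_{l\le i}\epsilon_lv_{n_l}\Big|\ge\tfrac12r_{n_i}^{3\gamma}.
$$

Set $\psi=\sum_i\epsilon_i\psi_{n_i}$. It is $\gamma$-Hölder, because its terms are supported in disjoint intervals and have equal $\gamma$-Hölder seminorms. Since $\mathcal D_n$ annihilates quadratic polynomials,

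$$
|\mathcal D_{n_i}\phi|\ge\tfrac14(c_*\lambda_{n_i})^{3\gamma}\qquad\text{for all }i. \tag{5.5}
$$

If $\phi$ is twice differentiable at $0$, then $\mathcal D_n\phi=o(4^{-n})$. If it is $C^j$ near $0$, with $j=2$ or $3$, then $\mathcal D_n\phi=o(\lambda_n^j)$. If it is $C^{2,\alpha}$ near $0$, then $\mathcal D_n\phi=O(\lambda_n^{2+\alpha})$. Comparing these with (5.5) proves (i)–(iv). ∎

## Appendix A. Proof of Lemma 5.2

It suffices to show that the closed set

$$
\mathcal N_O=\{\xi\in\mathbb L^2:\ \xi\notin O\text{ almost surely}\}
$$

is Haar null for each open ball $O$ with rational centre and radius.

For $j\ge1$, put $n_j=\lceil\exp(4^j)\rceil$. In the atomless $\sigma$-field, choose disjoint events $A_{j,i}$, $1\le i\le n_j$, of probability $2^{-j}/n_j$. Let $g_{j,i}$ be independent standard Gaussian vectors in $\mathbb R^d$, on an auxiliary space. Then

$$
\eta=\sum_{j,i}g_{j,i}\mathbf 1_{A_{j,i}}
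$$

is a random element of $\mathbb L^2$, since the mean of $\|\eta\|_2^2$ is $d$.

Fix $\xi\in\mathbb L^2$. By Markov's inequality, for each $j$ at least half of the indices $i$ satisfy

$$
\tilde{\mathbb E}\big[|\xi|^2\,\big|\,A_{j,i}\big]\le2^{j+1}\|\xi\|_2^2 .
$$

For each such index, the essential range of $\xi$ on $A_{j,i}$ contains a point $y_{j,i}$ with $|y_{j,i}|^2\le2^{j+1}\|\xi\|_2^2$. If $g_{j,i}+y_{j,i}\in O$, then $\xi+\eta\notin\mathcal N_O$.

These events are independent, and each has probability at least $c\exp(-C2^j)$, with $c,C$ depending only on $\xi$ and $O$. Their probabilities have infinite sum, so almost surely one of them occurs. The law of $\eta$ therefore gives zero mass to every translate of $\mathcal N_O$. ∎
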